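# Exponential and Quasi-Optimal Online Identification and Control with Analytic Deep Neural Networks for Generic Reference Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive controllers that update every layer of a deep neural network (DNN) online come with identification guarantees in the form of ultimate bounds. These bounds depend on gain conditions and on excitation of the network Jacobian, and they remain positive even when the network can represent the dynamics exactly. This paper develops a stored-data adaptive controller for fully actuated second-order systems with unknown drift, known control effectiveness, and noise-free state measurements. For real-analytic activation functions, the tracking error and the uniform identification error on a prescribed ball converge exponentially to within a constant multiple of the best approximation error. The ball may be much larger than the region visited. The result holds for all positive gains and for all initial weights and tracking errors in prescribed balls, without any convexity, identifiability, or Jacobian rank assumption. Its only excitation requirement concerns an arbitrarily short initial interval. This requirement is met by an open and dense set of smooth references, and by every smooth reference once an explicit, arbitrarily small probing input is added. Under the same hypotheses, finitely many data segments are stored and the weights converge. The constants in the exponential estimate are not explicit. Without analyticity or excitation, the tracking error still has an explicit ultimate bound that is linear in the approximation error.

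## I. Introduction

A DNN in a feedback loop can serve two purposes. It can cancel the uncertainty along the current trajectory, and it can provide a model for states that have not been visited. Lyapunov-based update laws for all layers of a DNN were first derived for the former purpose [1]. The latter requires a bound on the model error away from the data.

Patil, Griffis, Makumi, and Dixon [2, Theorem 1] addressed both purposes with a composite adaptation law. They proved exponential convergence of the tracking and weight errors to a ball, assuming a strictly convex regularized loss, a gain condition, and sufficiently small initial errors. The ball shrinks when the network Jacobian satisfies the persistence of excitation (PE) condition. Hart et al. [3] replaced PE by finite excitation of the Jacobian, and Patil [4] removed the state-derivative observer from the identifier by storing trajectory segments. All three results give convergence only to a neighborhood, even for an exact model. For static regression, Grohs and Trödler [5] recently obtained quasi-best uniform approximation from generic samples, and local convergence of the Gauss–Newton method with exact data. These results concern compact sets of tanh weights at which the Jacobian has full rank.

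The common obstacle is the use of the weight error to measure progress. Many weight vectors realize the same function, and the Jacobian loses rank whenever a neuron is redundant. Near such weights, the Taylor remainder can dominate the linear term. The leakage used in [2] and [4] to absorb this remainder creates a residual of its own.

**Main Contributions.** This paper measures the estimation error in function space and develops a different adaptation law for the system class of [2]. Let $\bar\varepsilon$ denote the uniform approximation error of any admissible network. Theorem 1 establishes the following.

1. For analytic activations, and under a richness condition on an initial interval, the tracking error and the uniform identification error are bounded by an exponentially decaying term plus $C\bar\varepsilon$. The rate is assigned by the gains. There is no convexity assumption, gain condition, or rank condition, and the initial weights need not be accurate. Richness holds for generic references and can always be enforced by a small probe (Proposition 1).
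2. Under the same hypotheses, the history stack stops growing and the weights converge, without leakage and whether or not the model is exact.
3. For $\mathcal C^2$ activations and without excitation, the ultimate tracking error is at most an explicit multiple of $\bar\varepsilon$. The multiple does not depend on the network.

Section VI describes the costs of the design. Appendix A credits the techniques on which it builds.

## II. Notation and Preliminaries

For a compact set $\Omega$ and a continuous function $h$, let $\|h\|_\Omega\triangleq\max_{X\in\Omega}\|h(X)\|$. The adjoint of a linear map $Y$ between real Hilbert spaces is written $Y^\top$. A DNN $\Phi:\mathbb R^{2n}\times\mathbb R^p\to\mathbb R^n$ with $L$ hidden layers is given by $\Phi(X,\theta)=\Phi_L$, where
$$\Phi_0=V_0^\top\begin{bmatrix}X\\1\end{bmatrix},\qquad \Phi_j=V_j^\top\begin{bmatrix}\phi_j(\Phi_{j-1})\\1\end{bmatrix},\quad j=1,\dots,L.$$
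Here $\theta$ collects the entries of $V_0,\dots,V_L$, and $\phi_j$ applies scalar activation functions entrywise. The activations are $\mathcal C^2$ throughout. The identification results need the following stronger property.

**Assumption 1.** The activation functions are real analytic on $\mathbb R$.

*Remark 1.* The hyperbolic tangent, logistic, softplus, Swish, and GELU functions satisfy Assumption 1. Only the joint regularity of $\Phi$ in $(X,\theta)$ is used, so other architectures are also covered.

A set is semianalytic if it is locally a finite union of sets defined by finitely many analytic equations and inequalities. Such sets are subanalytic. Three classical facts are used [6], [7].

- **(F1) Curve selection.** If $y_0$ lies in the closure of a semianalytic set $S$, there is an arc $y(s)$, analytic near $s=0$, with $y(0)=y_0$ and $y(s)\in S$ for small $s>0$.
- **(F2) Łojasiewicz inequality.** Let $a_1,a_2\ge0$ be continuous functions with subanalytic graphs on a compact set. If $a_1$ vanishes wherever $a_2$ does, then $a_1\le c\,a_2^{\gamma}$ for some $c,\gamma>0$.
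- **(F3) Gradient inequality.** If $a$ is analytic near $y_0$, then $\|\nabla a\|\ge c|a-a(y_0)|^\sigma$ near $y_0$ for some $c>0$ and $\sigma\in(0,1)$.

## III. Problem Formulation and Control Design

The plant is
$$\ddot x=f(X)+g(X)u,\qquad X\triangleq(x,\dot x)\in\mathbb R^{2n},\tag{1}$$
where $X$ is measured and $\ddot x$ is not.

**Assumption 2.** The unknown drift $f$ is locally Lipschitz. The known matrix $g$ is locally Lipschitz and has full row rank, with right pseudoinverse $g^+$.

The reference $x_d$ is $\mathcal C^2$ with bounded $\ddot x_d$, and $X_d\triangleq(x_d,\dot x_d)$ satisfies $\|X_d(t)\|<\bar x$ for all $t\ge0$. The weights range over the ball $\Theta\triangleq\{\theta:\|\theta\|\le\bar\theta\}$. The objective is to track $x_d$ and to approximate $f$ uniformly on a ball $\Omega$ specified below.

### A. Control Development

Select any constants $\alpha_1,k_r,k_\theta,T,\chi>0$, and let $k_0\triangleq\min\{\alpha_1,k_r\}$. Define $e\triangleq x-x_d$, $r\triangleq\dot e+\alpha_1e$, and $\xi\triangleq(e,r)$. Initial errors with $\|\xi(0)\|\le\chi/2$ are considered. The control input is
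$$u=g^+(X)\big(\ddot x_d-\alpha_1\dot e-e-k(r)r-\Phi(X,\hat\theta)+w\big),\qquad k(r)\triangleq\frac{k_r}{1-\|r\|^2/\chi^2}.\tag{2}$$
The estimate $\hat\theta(t)\in\Theta$ is constant between the times $t_i\triangleq iT$. The optional probe $w$ is continuous on $[0,T]$ and zero afterward, and $\bar w\triangleq\sup_t\|w(t)\|$. Setting $w=0$ and $\chi=\infty$ gives the feedback law of [2]. The closed-loop error system is
$$\dot e=r-\alpha_1e,\qquad \dot r=d-e-k(r)r+w,\qquad d\triangleq f(X)-\Phi(X,\hat\theta).\tag{3}$$

While $\|r\|<\chi$, the first equation gives $\|e\|\le\bar e\triangleq\chi\max\{1,1/\alpha_1\}$. Hence $\|X\|<R_0\triangleq\bar x+\chi+(1+\alpha_1)\bar e$. Let $\Omega$ be any closed ball about the origin with radius at least $R_0$.

With $D\triangleq\max_{\theta\in\Theta}\|f-\Phi(\cdot,\theta)\|_\Omega+\bar e+\bar w$, the second equation gives $r^\top\dot r\le\|r\|(D-k(r)\|r\|)$. This is negative when $\|r\|$ is close to $\chi$. Therefore $\|r\|\le\chi_1$ for some $\chi_1<\chi$ determined by $D$, $k_r$, and $\chi$. Consequently, the solution exists for all $t\ge0$, $X$ remains in $\Omega$, and $u$ is bounded.

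### B. Adaptation Law

Instead of using a projection, the weights are written as $\theta=\Pi(\vartheta)$, where
$$\Pi_j(\vartheta)\triangleq\bar\theta\cos\vartheta_j\prod_{l<j}\sin\vartheta_l,\qquad j=1,\dots,p.$$
The map $\Pi$ is analytic, $2\pi$-periodic in each variable, and onto $\Theta$. Functions of $\vartheta$ are thus defined on a compact torus. Let $\Psi(\vartheta)\triangleq\Phi(\cdot,\Pi(\vartheta))$, and let $\Psi'$ denote its derivative with respect to $\vartheta$.

For $s\in[t_{i-1},t_i]$, define
$$\mathcal A_{i,s}h\triangleq\frac1T\int_{t_{i-1}}^sh(X(\tau))\,d\tau .$$
By (1), $T\mathcal A_{i,s}f=\dot x(s)-\dot x(t_{i-1})-\int_{t_{i-1}}^sgu\,d\tau$, so $\mathcal A_{i,s}f$ is available without differentiation.

The history stack is a list of linear operators $\mathcal B_1,\dots,\mathcal B_N$, called records. The first record maps $h$ to the function $s\mapsto\mathcal A_{1,s}h$ in $L^2([0,T],ds/T)$. Each later record is one of the operators $\mathcal A_{i,s}$. All records satisfy $\|\mathcal B_lh\|\le\|h\|_\Omega$.

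Define the prediction errors $E_l(\vartheta)\triangleq\mathcal B_l(f-\Psi(\vartheta))$, the regressors $Y_l(\vartheta)\triangleq\mathcal B_l\Psi'(\vartheta)$, and
$$M\triangleq\max_l\|E_l\|,\qquad J\triangleq\Big(\sum_{l=1}^N\|E_l\|^{2N}\Big)^{1/(2N)},\qquad \omega_l\triangleq\Big(\frac{\|E_l\|}{J}\Big)^{2N-2}.$$
Hölder's inequality and the bound $N^{1/N}\le\mathrm e^{1/\mathrm e}$ yield
$$M\le J\le N^{1/(2N)}M\le\tfrac54M,\qquad\sum_l\omega_l\|E_l\|^2=J^2,\qquad\sum_l\omega_l\le N^{1/N}\le2.\tag{4}$$

The estimator state $\vartheta$ is constant on $[0,T)$. Between later update times, it follows the least-squares law
$$\dot\vartheta=k_\theta\Gamma\sum_l\omega_lY_l^\top E_l,\qquad\Gamma\triangleq\Big(\sum_l\omega_lY_l^\top Y_l+J^2I_p\Big)^{-1},\tag{5}$$
with $\dot\vartheta=0$ if $J=0$. The vector $v=\dot\vartheta/k_\theta$ minimizes
$$Q(v)\triangleq\sum_l\omega_l\|E_l-Y_lv\|^2+J^2\|v\|^2 .$$
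Since $Q(0)=J^2$ and $J\nabla J=-\sum_l\omega_lY_l^\top E_l$, completing the square gives
$$\dot J=-k_\theta\Big(1-\frac{\min Q}{J^2}\Big)J\in[-k_\theta J,0].\tag{6}$$
Thus the flow never increases $J$ and cannot reach $J=0$ in finite time. Its vector field is $\mathcal C^1$ where $J>0$, and $\|\dot\vartheta\|\le k_\theta$, so (5) is well posed.

Let $\zeta_i\triangleq2\pi i(\sqrt2,\sqrt3,\sqrt5,\dots)$, formed from the first $p$ primes. This sequence is an orbit of a minimal rotation of the torus, so it visits every nonempty open set with bounded gaps. Two updates are performed at each $t_i$, $i\ge1$. The symbols $M_i$ and $J_i$ refer to the stack after the first of them.

- **(U1) Storage.** At $t_1$, store $\mathcal B_1$. For $i\ge2$, compute $P_i\triangleq\max_s\|\mathcal A_{i,s}(f-\Psi(\vartheta(t_{i-1})))\|$. If $P_i>2M_{i-1}(\vartheta(t_{i-1}))$, append a maximizing $\mathcal A_{i,s}$.
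- **(U2) Reset.** If $\frac65J_i(\zeta_i)+\frac1i<J_i(\vartheta(t_i^-))$, set $\vartheta(t_i)=\zeta_i$. Otherwise, set $\vartheta(t_i)=\vartheta(t_i^-)$.

On $[t_i,t_{i+1})$ the controller uses $\hat\theta=\Pi(\vartheta(t_i))$, and $J(t)$ denotes $J_i(\vartheta(t))$. The law tests one candidate per period and uses no bound on $f$ or on the approximation error.

### C. Excitation Condition

Let $\mathcal H\triangleq\{\Psi(\vartheta)-\Psi(\vartheta'):\vartheta,\vartheta'\in\mathbb R^p\}$. Let $\mathcal K$ be the closure of $\{h/\|h\|_\Omega:h\in\mathcal H,\ \|h\|_\Omega>0\}$ in the norm $\|\cdot\|_\Omega$.

On $[0,T]$, consider (3) with $X=X_d+(e,r-\alpha_1e)$ and
$$d=\Phi(X,\theta)-\Phi(X,\hat\theta(0))+\Delta(t),\qquad\theta,\hat\theta(0)\in\Theta,\quad\|\xi(0)\|\le\chi/2.\tag{7}$$
For bounded $w$ and $\Delta$, these solutions stay in a fixed compact subset of $\{\|r\|<\chi\}$. By Grönwall's inequality, $X$ depends continuously on $(\theta,\hat\theta(0),\xi(0),X_d,w,\Delta)$, with uniform norms on all signals. The trajectories with $\Delta=0$ are called *nominal*.

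**Assumption 3.** The pair $(x_d,w)$ is *rich*, meaning that no element of $\mathcal K$ vanishes identically along a nominal trajectory.

Richness involves only the interval $[0,T]$, and it does not depend on $f$ or on the adaptation law. The next proposition, proved in Appendix B, shows that it is generic and can always be enforced. Define
$$W(t)\triangleq\sum_{l\ge1}2^{-l/2}\sin(2^lt)\,\iota_l,$$
where $\iota_1,\iota_2,\dots$ run cyclically through the standard basis of $\mathbb R^n$.

**Proposition 1.** *Let Assumption 1 hold.*

1. *For every smooth reference and every $\delta\ne0$, the pair $(x_d,\delta W)$ is rich. It remains rich when $W$ is replaced by any sufficiently long partial sum.*
2. *Among smooth references with $\|X_d\|<\bar x$, those for which $(x_d,0)$ is rich form an open and dense set in the $\mathcal C^\infty([0,T])$ topology.*

## IV. Stability Analysis

Four lemmas precede the main theorem, and Assumption 1 is in force in each of them.

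By compactness, $\Phi(X,\Pi(\vartheta))$ has a bounded holomorphic extension to $U\times\{\|\operatorname{Im}\vartheta\|<\delta_0\}$ for some $\delta_0>0$. Here $U$ is the $\delta_0$-neighborhood of $\Omega$ in $\mathbb C^{2n}$. By Cauchy's estimates, $\Psi$ is an analytic map into the real Hilbert space of square-integrable holomorphic functions $U\to\mathbb C^n$. The norm of this space is denoted by $\|\cdot\|_U$. The mean value inequality gives $\|\cdot\|_\Omega\le c_U\|\cdot\|_U$. By the identity theorem, a holomorphic function on $U$ that vanishes on $\Omega$ is zero.

**Lemma 1.** *There is a constant $c$ such that $\|h\|_U\le c\|h\|_\Omega$ for all $h\in\mathcal H$. The set $\mathcal K$ is compact, and its elements extend to nonzero holomorphic functions on $U$.*

*Proof.* Write $h=\Psi(\vartheta)-\Psi(\vartheta')$. It suffices to bound $\|h\|_U$ by a multiple of $\|h\|_{L^2(\Omega)}$. If no such bound holds, then by periodicity the semianalytic set
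$$\{(\vartheta,\vartheta',\tau):\|h\|_{L^2(\Omega)}^2<\tau\|h\|_U^2\}$$
has a closure point with $\tau=0$. Along the arc given by (F1), $h=s^j(\psi+O(s))$ in $\|\cdot\|_U$ for some $j\ge0$ and $\psi\neq0$. Dividing the defining inequality by $s^{2j}$ and letting $s\to0$ gives $\psi=0$ on $\Omega$, a contradiction. The second statement follows from the first and Montel's theorem. ∎

The next lemma replaces the Taylor expansion in [2]. Its remainder is of higher order in the function error, whatever the rank of $\Psi'$.

**Lemma 2.** *For every $\vartheta^*$ there are $c_1,\gamma>0$ with the following property. For every $\vartheta$, with $h\triangleq\Psi(\vartheta^*)-\Psi(\vartheta)$, some $v\in\mathbb R^p$ satisfies*
$$\|v\|\le c_1\|h\|_\Omega^\gamma,\qquad\|h-\Psi'(\vartheta)v\|_\Omega\le c_1\|h\|_\Omega^{1+\gamma}.$$

*Proof.* Set $m(\vartheta)=0$ where $h=0$. Elsewhere, set
$$m(\vartheta)\triangleq\min_v\Big\{\frac{\|h-\Psi'v\|_U^2}{\|h\|_U^2}+\|v\|^2\Big\}.$$
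Where $h\ne0$, Cramer's rule expresses $m$ as a quotient of functions analytic on $\mathbb R^p$, with positive denominator. Hence $m$ is continuous there, and its graph is semianalytic.

Suppose that $m$ is discontinuous at a zero of $h$. Then this zero lies in the closure of $\{m>\eta\}$ for some $\eta>0$. Along the arc $\vartheta(s)$ given by (F1), $h=s^j\psi+O(s^{j+1})$ with $j\ge1$ and $\psi\ne0$. Differentiating the series gives
$$-\Psi'\frac{d\vartheta}{ds}=js^{j-1}\psi+O(s^j).$$
The choice $v=-\frac sj\frac{d\vartheta}{ds}$ then yields $v=O(s)$ and $h-\Psi'v=O(s^{j+1})$. Thus $m=O(s^2)$ along the arc, a contradiction.

Therefore $m$ is continuous, and (F2) on $[0,2\pi]^p$ gives $m\le c\|h\|_U^{2\gamma}$. Lemma 1 and the bound $\|\cdot\|_\Omega\le c_U\|\cdot\|_U$ complete the proof. ∎

The third lemma shows that the first record controls every difference of networks on all of $\Omega$.

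**Lemma 3.** *Under Assumption 3, there is $\kappa\ge1$, independent of $f$ and the initial conditions, with the following property. If $\|f(X(t))-\Phi(X(t),\theta)\|\le\epsilon$ on $[0,T]$ for some $\theta\in\Theta$ and $\epsilon\ge0$, then*
$$\|h\|_\Omega\le\kappa\max\{\|\mathcal B_1h\|,\epsilon\}\qquad\text{for all }h\in\mathcal H.\tag{8}$$

*Proof.* Otherwise, there are trajectories $X_j$ of (3), (7) with $\|\Delta_j\|\le\epsilon_j$, corresponding first records $\mathcal B_1^{(j)}$, and functions $h_j\in\mathcal H$ such that
$$\|h_j\|_\Omega>j\max\{\|\mathcal B_1^{(j)}h_j\|,\epsilon_j\}.$$
Since $\mathcal H$ is bounded, $\epsilon_j\to0$. Along a subsequence, the weights and initial conditions converge, so $X_j$ tends uniformly to a nominal trajectory $X$. By Lemma 1, it may also be assumed that $h_j/\|h_j\|_\Omega\to\psi\in\mathcal K$. In the limit, $\int_0^s\psi(X(\tau))\,d\tau=0$ for all $s\in[0,T]$. Thus $\psi$ vanishes along $X$, contradicting Assumption 3. ∎

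**Lemma 4.** *Let $0<\lambda<k_\theta$. Suppose that (8) holds and that $\|E_l(\vartheta^*)\|\le\epsilon$ for every record ever stored. Let $h(t)\triangleq\Psi(\vartheta^*)-\Psi(\vartheta(t))$. Then*
$$J(t)+\|h(t)\|_\Omega\le K_1\|h(0)\|_\Omega\,\mathrm e^{-\lambda t}+C_1\epsilon,\qquad t\ge T.\tag{9}$$
*The constant $C_1$ depends only on the network class, $\Omega$, $\kappa$, $k_\theta$, and $\lambda$. The constant $K_1$ depends also on $T$ and $\vartheta^*$. If $\epsilon=0$, then there are finitely many storages and resets, and $\vartheta$ converges exponentially.*

*Proof.* Choose $b\ge13$ with $k_\theta(1-9/b^2)\ge\lambda$. The Lyapunov-like function is $Z\triangleq\max\{J,b\epsilon\}$. For any $\vartheta$ and $h=\Psi(\vartheta^*)-\Psi(\vartheta)$, the identity $\mathcal B_lh=E_l(\vartheta)-E_l(\vartheta^*)$ and (8) give
$$\|h\|_\Omega\le\kappa(M+\epsilon)\le2\kappa Z.\tag{10}$$

*Step 1: Counting storages.* Call a storage at $t_i$, $i\ge2$, *large* if there is some $\vartheta$ at which the norm $a$ of the new prediction error exceeds $\max\{2M_{i-1}(\vartheta),8\epsilon\}$. Let $|h|_i\triangleq\max_l\|\mathcal B_lh\|$, taken over the stack at $t_i$. At such a $\vartheta$,
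$$|h|_{i-1}\le\tfrac a2+\epsilon\le\tfrac58a,\qquad|h|_i\ge a-\epsilon\ge\tfrac78a,\qquad0<\|h\|_\Omega\le\kappa a.$$
The seminorm therefore increases by at least $1/(4\kappa)$ at the point $h/\|h\|_\Omega\in\mathcal K$.

By Lemma 1, $\mathcal K$ contains a finite $1/(16\kappa)$-net, with $N_0$ points. The seminorms are 1-Lipschitz, so each large storage raises the value at some net point by at least $1/(8\kappa)$. These values are nondecreasing in $i$ and lie in $[0,1]$. Hence there are at most $N^*\triangleq8\kappa N_0$ large storages.

*Step 2: Growth of $Z$.* Flows and resets do not increase $Z$. At a large storage, (4) and (10) give
$$J(t_i)\le\tfrac54\big(\|h(t_i^-)\|_\Omega+\epsilon\big)\le4\kappa Z(t_i^-).$$
At a storage that is not large, (U1) implies $2M_{i-1}(\vartheta(t_{i-1}))<P_i\le8\epsilon$. It follows that
$$M_{i-1}(\vartheta(t_i^-))\le J(t_i^-)\le J(t_{i-1})\le5\epsilon.$$
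Because the storage is not large, the new prediction error at $\vartheta(t_i^-)$ has norm at most $10\epsilon$. Thus $J(t_i)\le\frac{25}2\epsilon\le b\epsilon$, and $Z$ does not increase.

The product of all factors by which $Z$ increases is therefore at most $G\triangleq(4\kappa)^{N^*}$. In particular,
$$Z(t)\le GZ(s),\qquad t\ge s\ge T.\tag{11}$$

*Step 3: Decay along the flow.* Suppose that $J>0$ and $J\ge b\epsilon$, so that $\|h\|_\Omega\le2\kappa J$. Take $v$ from Lemma 2, and note that $E_l-Y_lv=E_l(\vartheta^*)+\mathcal B_l(h-\Psi'v)$. With $c_2\triangleq c_1(2\kappa)^{1+\gamma}$, (4) gives
$$\frac{\min Q}{J^2}\le2\Big(\frac\epsilon J+c_2J^\gamma\Big)^2+c_2^2J^{2\gamma}.\tag{12}$$
Define $\rho>0$ by $c_2\rho^\gamma=1/b$. If $J\le\rho$, the right side of (12) is at most $9/b^2$. By (6),
$$\dot J\le-\lambda J\qquad\text{whenever }b\epsilon\le J\le\rho.\tag{13}$$

*Step 4: Entry into the decay region.* By (U2) and (4),
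$$J(t_i)\le\tfrac32\epsilon+\tfrac32\|\Psi(\zeta_i)-\Psi(\vartheta^*)\|_\Omega+\tfrac1i.\tag{14}$$
Let $t^*$ be the first update time at which the last two terms sum to at most $\rho/(2G)$. This time is finite and does not depend on the trajectory. Then $Z(t^*)\le\max\{b\epsilon,\rho/G\}$.

If $b\epsilon\ge\rho/G$, then (11) gives $Z(t)\le Gb\epsilon$ for $t\ge t^*$. Otherwise, (11) gives $Z(t)\le\rho$ for $t\ge t^*$, and (13) applies on every flow interval as long as $J\ge b\epsilon$. After the jump factors are accounted for, both cases give
$$Z(t)\le G\max\{Z(t^*)\mathrm e^{-\lambda(t-t^*)},b\epsilon\},\qquad t\ge t^*.$$
Also, $J(T)\le\|h(0)\|_\Omega+\epsilon$, so $Z(T)\le\max\{2\|h(0)\|_\Omega,b\epsilon\}$. Using (11) on $[T,t^*]$ yields
$$Z(t)\le G^2\max\{2\|h(0)\|_\Omega\,\mathrm e^{-\lambda(t-t^*)},b\epsilon\},\qquad t\ge T.$$
Together with (10), this proves (9) with $K_1=6\kappa G^2\mathrm e^{\lambda t^*}$ and $C_1=3\kappa G^2b$.

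*Step 5: The case $\epsilon=0$.* Every storage after the first is large, so storages stop. A later reset requires $J(t_i^-)>1/i$, which (9) excludes for large $i$. Finally, $J^2\|\dot\vartheta\|^2\le k_\theta^2\min Q$, so (12) gives $\|\dot\vartheta\|\le\sqrt3\,k_\theta c_2J^\gamma=O(\mathrm e^{-\gamma\lambda t})$. ∎

For a comparison vector $\theta^*\in\Theta$, define
$$\bar\varepsilon\triangleq\|f-\Phi(\cdot,\theta^*)\|_\Omega,\qquad\tilde\Phi(t)\triangleq\|\Phi(\cdot,\theta^*)-\Phi(\cdot,\hat\theta(t))\|_\Omega,\qquad z\triangleq(e,r,\tilde\Phi).$$
The main result can now be stated.

**Theorem 1.** *Let Assumption 2 hold. Apply the controller (2) and the adaptation law (5), (U1), (U2) to the system (1), with any positive $\alpha_1,k_r,k_\theta,T,\chi,\bar\theta$. Let $\|\xi(0)\|\le\chi/2$, and let $\hat\theta(0),\theta^*\in\Theta$ be arbitrary.*

*(a) The solution exists for all $t\ge0$, the signals $X$, $\hat\theta$, and $u$ are bounded, and*
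$$\limsup_{t\to\infty}\|\xi(t)\|\le\frac{3\,[1+6T(1+k_r)]}{k_0}\,\bar\varepsilon.\tag{15}$$

*(b) If Assumptions 1 and 3 also hold, then for every $\lambda\in(0,\min\{\alpha_1,k_r,k_\theta\})$ there are constants $K$ and $C$ such that*
$$\|z(t)\|\le K\big(\|z(0)\|+\bar w\big)\mathrm e^{-\lambda t}+C\bar\varepsilon,\qquad t\ge0.\tag{16}$$
*The constant $C$ depends only on $\lambda$ and the design data, including the network, $\Omega$, and $(x_d,w)$. The constant $K$ depends also on $\theta^*$. Neither depends on $f$, $g$, or the initial conditions. Moreover,*
$$\limsup_{t\to\infty}\|f-\Phi(\cdot,\hat\theta(t))\|_\Omega\le\Big(1+\frac52\kappa\Big)\min_{\theta\in\Theta}\|f-\Phi(\cdot,\theta)\|_\Omega.\tag{17}$$

*(c) Under the hypotheses of (b), there are finitely many storages and resets, and $\hat\theta(t)$ converges to some $\theta_\infty\in\Theta$. If $\bar\varepsilon=0$, the convergence is exponential and $\Phi(\cdot,\theta_\infty)=f$ on $\Omega$.*

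*Proof.* Choose $\vartheta^*$ with $\Pi(\vartheta^*)=\theta^*$. Every record satisfies $\|E_l(\vartheta^*)\|\le\bar\varepsilon$.

*Part (a).* Existence and boundedness were shown in Section III. The functions $M_i$ are nondecreasing in $i$, uniformly bounded, and uniformly Lipschitz on the torus. Hence they converge uniformly. The functions $J_i$ also converge uniformly, because either the stack is eventually constant or $N^{1/(2N)}\to1$ in (4). Therefore
$$\delta_i\triangleq\sup_\vartheta\big(|M_i-M_{i-1}|+|J_i-J_{i-1}|\big)\to0,\qquad J(t_i)\le J(t_{i-1})+\delta_i.$$
Inequality (14) uses only (U2) and (4), so it holds here with $\epsilon=\bar\varepsilon$. Since $\zeta_i$ returns to each neighborhood of $\vartheta^*$ with bounded gaps,
$$\limsup_{i\to\infty}J(t_i)\le\tfrac32\bar\varepsilon.\tag{18}$$
If no record is stored at $t_i$, then $P_i\le2J(t_{i-1})$. If one is stored, then $P_i\le M_i(\vartheta(t_{i-1}))\le J(t_{i-1})+\delta_i$. Hence $\limsup_iP_i\le3\bar\varepsilon$.

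Fix $a>3\bar\varepsilon$, and consider times late enough that $P_i\le a$ and $w=0$. On $[t_{i-1},t_i)$, let $\bar d$ be the mean of $d$, and let $q(t)\triangleq\int_{t_{i-1}}^t(d-\bar d)\,d\tau$. Then $\|\bar d\|\le a$ and $\|q\|\le2Ta$. The function $q$ is continuous because it vanishes at each update time.

If $4Ta>\chi$, then $\|r\|<4Ta$, and (3) gives $\limsup\|e\|\le4Ta/\alpha_1$. Thus $\limsup\|\xi\|\le4Ta(1+k_r)/k_0$.

If $4Ta\le\chi$, then $\|q\|\le\chi/2$ and $k(q)\le2k_r$. On the ball $\{\|r\|<\chi\}$, the Jacobian of $r\mapsto k(r)r$ is symmetric and bounded below by $k_rI_n$. Hence
$$(r-q)^\top\big(k(r)r-k(q)q\big)\ge k_r\|r-q\|^2.$$
For $\eta\triangleq(e,r-q)$, (3) then yields, almost everywhere,
$$\tfrac12\tfrac d{dt}\|\eta\|^2\le-k_0\|\eta\|^2+\big[a+2Ta(1+2k_r)\big]\|\eta\|.$$
Since $\|\xi\|\le\|\eta\|+2Ta$ and $k_0\le k_r$, it follows that $\limsup\|\xi\|\le a[1+2T(1+3k_r)]/k_0$.

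In both cases the bound is at most $a[1+6T(1+k_r)]/k_0$. Letting $a\downarrow3\bar\varepsilon$ proves (15).

*Part (b).* By Lemma 3, Lemma 4 applies with $\epsilon=\bar\varepsilon$. Since $\tilde\Phi(t)=\|h(t_i)\|_\Omega$ on $[t_i,t_{i+1})$ and $K_1\ge1$,
$$\tilde\Phi(t)\le K_1\mathrm e^{\lambda T}\tilde\Phi(0)\mathrm e^{-\lambda t}+C_1\bar\varepsilon,\qquad t\ge0.$$
Along (3), the function $V\triangleq\frac12\|\xi\|^2$ satisfies $\dot V\le-k_0\|\xi\|^2+\|\xi\|(\tilde\Phi+\bar\varepsilon+\|w\|)$. The comparison lemma gives
$$\|\xi(t)\|\le\mathrm e^{-k_0t}\|\xi(0)\|+\int_0^t\mathrm e^{-k_0(t-s)}\big(\tilde\Phi(s)+\bar\varepsilon+\|w(s)\|\big)ds.$$
Because $\lambda<k_0$ and $\|w(s)\|\le\bar w\,\mathrm e^{\lambda(T-s)}$, these bounds imply (16).

Next, (10) and (18) give $\limsup\tilde\Phi\le\frac52\kappa\bar\varepsilon$. Choosing $\theta^*$ to minimize $\bar\varepsilon$ proves (17).

*Part (c).* Suppose first that $\min_\vartheta M_i=0$ for all $i$, as is the case when $\bar\varepsilon=0$. The zero sets of the $M_i$ are nested and compact in the torus, so some $\vartheta^\dagger$ fits every record exactly. In particular, $E_1(\vartheta^\dagger)=0$, which means that $f(X(t))=\Phi(X(t),\Pi(\vartheta^\dagger))$ on $[0,T]$. Lemmas 3 and 4 therefore apply with $\vartheta^\dagger$ and $\epsilon=0$. They give finitely many storages and resets, and exponential convergence of the weights. When $\bar\varepsilon=0$, (17) shows that the limit realizes $f$.

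Suppose instead that $m_0\triangleq\min_\vartheta M_{i_0}>0$ for some $i_0$. A storage at a later time $t_i$ implies $\delta_i>m_0$, so storages stop. From then on, $J$ is a fixed analytic function with $J\ge m_0$. The flow does not increase it, and each reset multiplies it by less than $5/6$, so resets also stop.

Thereafter $\dot\vartheta=-k_\theta J\Gamma\nabla J$, and $J(t)$ decreases to a limit $J_\infty$. The matrix $J\Gamma$ is bounded and uniformly positive definite on the torus, so $-\dot J\ge c\|\nabla J\|\|\dot\vartheta\|$ for some $c>0$. If $J_\infty$ is reached in finite time, the motion stops. Otherwise, applying (F3) on a finite cover of $\{J=J_\infty\}$ gives $\|\nabla J\|\ge c'(J-J_\infty)^\sigma$ for large $t$. Hence
$$\|\dot\vartheta\|\le-c''\frac d{dt}(J-J_\infty)^{1-\sigma}.$$
The path has finite length and therefore converges. ∎

*Remark 2.* The ultimate radius in [2, Theorem 1] is $\sqrt{\lambda_2c/(\lambda_1\lambda_3)}$, where $c\ge k_{\hat\theta}\bar\theta^2$ in the notation of that paper. It is positive even when $\bar\varepsilon=0$ and PE holds. The residuals in (15)–(17) vanish with $\bar\varepsilon$. Moreover, (17) is optimal up to its constant, since no admissible network has an error below the minimum on its right side.

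*Remark 3.* Let $\Theta^*\subset\Theta$ be the set of weights that realize $\Phi(\cdot,\theta^*)$. Under Assumption 1, (F2) applies to $\operatorname{dist}(\theta,\Theta^*)$ and $\|\Phi(\cdot,\theta)-\Phi(\cdot,\theta^*)\|_{L^2(\Omega)}^2$. It gives $\operatorname{dist}(\hat\theta,\Theta^*)\le c\,\tilde\Phi^{\gamma'}$ for some $c,\gamma'>0$. Thus (16) also bounds the weight error, up to the unavoidable ambiguity between equivalent weights.

*Remark 4.* Smoothness alone does not permit identification away from the trajectory. Take the activation $\varsigma(y)=\mathrm e^{-1/y}$ for $y>0$ and $\varsigma(y)=0$ otherwise, and let the radius of $\Omega$ exceed $R_0$. For large $\bar\theta$, the drifts $0$ and $\varsigma(x_1-R_0)\iota_1$ are both exact one-neuron networks. They differ on $\Omega$, yet under (2) they produce identical data for every admissible reference and probe. Hence (17) fails for at least one of them.

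## V. Conclusion

A stored-data adaptation law for all layers of a DNN was developed for simultaneous tracking and identification of fully actuated second-order systems. For analytic activations and a generic reference, or any smooth reference with a small initial probe, both errors converge exponentially to within a constant multiple of the best approximation error. The identification bound is uniform on a prescribed ball. Measuring the error in function space removes the convexity assumption, gain condition, Jacobian excitation, and leakage residual of [2].

## VI. Limitations and Scope for Future Work

Theorem 1 concerns a new controller and does not sharpen the analysis of the composite law in [2]. Unlike that law, the present design stores trajectory segments and allows jumps in the weights. Without Assumptions 1 and 3, the stack is not shown to stay finite.

The constants $\kappa$, $C$, and $K$ come from compactness arguments and may be very large, especially for short intervals, weak probes, or a large $\Omega$. The constant $K$ includes the waiting time for a suitable candidate $\zeta_i$, and no polynomial bound in $p$ is claimed. The law (5) has bounded speed but may be stiff. Discretization and measurement noise are not analyzed, and no simulations are reported. Effective bounds on $\kappa$, and references designed to reduce it, are natural subjects for further work.

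## Appendix A. Related Work

### On Adaptive Control with Nonlinear Parameterizations

Li [8] proves time-average tracking results without excitation for discrete-time stochastic systems, including DNN models. That estimator requires an approximate global least-squares minimizer at every step. The results allow process noise, which is not treated here, but they do not address identification away from the trajectory.

Several components of the present design are standard. The gain $k(r)$ comes from funnel control [9], and the integrated prediction errors come from integral concurrent learning [10]. Stored segments are combined with a Gauss–Newton gain in [4]. Resetting an estimator to a better candidate is a device of multiple-model adaptive control [11].

### On Singular Least Squares and Analytic Families

The law (5) is a reweighted, continuous-time Levenberg–Marquardt method with the squared-residual damping of [12]. Díaz, Jiang, and Labassi [13] prove local linear convergence of a related method for overparameterized problems, under conditions that align the error with the Jacobian. Lemma 2 plays a similar role and is proved by a standard arc argument from real analytic geometry.

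Lemma 1 is a uniform Bernstein inequality of a type known for analytic families [14], and its proof is included for completeness. The passage from a stable sampling inequality to quasi-best approximation follows the usual pattern, as in [5]. That paper needs only $2p+1$ point samples, whereas Lemma 3 uses a trajectory segment and covers all weights in $\Theta$. The count of large storages is related to eluder-dimension arguments [15]. Proposition 1 is in the spirit of Sussmann's theorem that generic smooth inputs are universal for analytic systems [16].

## Appendix B. Proof of Proposition 1

*Step 1: If $a\in\mathcal C^1([0,T];\mathbb C^n)$ and $a^\top W\in\mathcal C^1$, then $a\equiv0$.* Fix $s\in(0,T)$, and let $q(t)\triangleq a(s)^\top W(t)$ for $t\in\mathbb R$. Near $s$,
$$q(t)=a(t)^\top W(t)+(a(s)-a(t))^\top W(t),$$
so $|q(t)-q(s)|\le c|t-s|$. Since $q$ is bounded, this holds on all of $\mathbb R$ after enlarging $c$.

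The classical argument for lacunary series now applies. Let $\varphi$ be a Schwartz function whose transform $\hat\varphi(\nu)=\int\mathrm e^{\mathrm i\nu\tau}\varphi(\tau)\,d\tau$ is supported in $(1/2,2)$ and satisfies $\hat\varphi(1)=1$. Termwise integration gives
$$\tfrac12\,2^{-l/2}|a(s)^\top\iota_l|=\Big|\int\big(q(s+2^{-l}\tau)-q(s)\big)\varphi(\tau)\,d\tau\Big|=O(2^{-l}).$$
Each basis vector occurs for infinitely many $l$, so $a(s)=0$.

*Step 2: Let $j\ge0$ and $\delta\ne0$. If $x\in\mathcal C^{j+2}([0,T])$, $X(t)\in\Omega$, and $x^{(j+2)}-\delta W\in\mathcal C^1$, then no element of $\mathcal K$ vanishes along $X$.* Use coordinates $(x,y)$, with $y$ the velocity. Let $\mathcal I$ be the vector space of scalar holomorphic functions on $U$ that vanish along $X$, and let $\psi\in\mathcal I$.

Differentiating $\psi(X(t))=0$ a total of $j+1$ times expresses $\partial_y\psi(X)\,x^{(j+2)}$ as a smooth function of $x,\dots,x^{(j+1)}$. Hence $\partial_y\psi(X)W\in\mathcal C^1$, and Step 1 gives $\partial_{y_l}\psi\in\mathcal I$ for every $l$. The first derivative of $\psi(X(t))=0$ then shows that $\mathcal D\psi\in\mathcal I$, where $\mathcal D\triangleq\sum_ly_l\partial_{x_l}$.

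Thus $\mathcal I$ is invariant under $\partial_{y_l}$ and $\mathcal D$, and hence under $\partial_{x_l}=\partial_{y_l}\mathcal D-\mathcal D\partial_{y_l}$. All derivatives of $\psi$ therefore vanish at $X(0)$, so $\psi=0$. Lemma 1 gives the claim.

*Step 3: Richness is open in the $\mathcal C^1\times\mathcal C^0$ topology.* Let a sequence of pairs that are not rich converge to an admissible pair. Each has a nominal trajectory along which some element of $\mathcal K$ vanishes. By compactness, the weights, the initial conditions, and these elements converge along a subsequence. Continuous dependence in (7) shows that the limit pair is not rich.

*Step 4: The probe.* Let $x_d$ be smooth and $w=\delta W$. On a nominal trajectory, $(e,r)\in\mathcal C^1$, so $\dot r-w\in\mathcal C^1$ by (3) and (7). Therefore
$$\ddot x-\delta W=\ddot x_d+(\dot r-w)-\alpha_1(r-\alpha_1e)\in\mathcal C^1.$$
Step 2 with $j=0$ proves richness. The partial sums of $W$ converge uniformly, so Step 3 completes the proof of the first statement.

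*Step 5: Generic references.* Openness follows from Step 3. For density, fix a smooth $x_d$ and $j\ge0$. Replace $x_d$ on $[0,T]$ by $x_d+\delta W^{[j+2]}$, where $W^{[j+2]}$ is the $(j+2)$-fold integral of $W$ from zero. For small $\delta\ne0$, this reference is admissible.

With $w=0$, the right side of the nominal error system is $\mathcal C^{j+1}$ in $(t,e,r)$. Hence $(e,r)\in\mathcal C^{j+2}$, and $\dot e=r-\alpha_1e$ gives $e\in\mathcal C^{j+3}$. It follows that $x^{(j+2)}-\delta W\in\mathcal C^1$, so the perturbed reference is rich by Step 2.

By Step 3, it remains rich when $W$ is replaced by a long partial sum. The resulting reference is smooth and lies within $O(|\delta|)$ of $x_d$ in $\mathcal C^{j+2}([0,T])$. Since $j$ is arbitrary and $\delta$ can be taken arbitrarily small, density follows. ∎
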